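# Dimension-Free Convergence of the Diffusion-PINN Sampler without Boundary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffusion-PINN Sampler (DPS) of Shi, Yu, Xie and Zhang samples from an unnormalized density by solving the log-density Fokker–Planck equation with a physics-informed neural network (PINN). Its existing guarantee requires the network to equal the unknown solution on a boundary. The guarantee also scales as the square root of the training loss, with a constant that is exponential in the dimension even for Gaussian targets. We prove a new guarantee for the same loss and the same sampler. It needs no boundary data, is linear in the loss, and has an amplification factor with no explicit dependence on the dimension. The factor can be controlled by a one-sided Hessian bound on the network. It can also be controlled by a gradient bound, in which case we determine the optimal constant in its exponent. Finally, we show that the exponential factor disappears when the sampler's own trajectories are added to the collocation points.

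## 1 Introduction

Many problems in Bayesian inference and statistical physics require samples from a density known only up to a constant. A reverse diffusion process supplies such samples once the scores of the noised target are available. Without data, these scores cannot be learned by denoising score matching. Shi et al. (2024) instead train a PINN (Raissi et al., 2019) on the Fokker–Planck equation (FPE) for the log-density, and use its gradient in the reverse process. Their main theorem bounds the Kullback–Leibler (KL) error of this sampler by the PINN residual.

That theorem has three drawbacks. First, it assumes that the network is exact on the boundary of the training domain, where the solution is unknown and the loss imposes no condition. Second, the residual is multiplied by a factor that reaches $\mathrm e^{cdT}$ for a Gaussian target, where $d$ is the dimension and $T$ the time horizon. Third, the loss enters through its square root.

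In this paper, we remove all three without changing the algorithm. We differentiate the score error under the true marginals, rather than the log-density error under the collocation distribution. The nonlinearity of the equation then combines with the Hessian of the unknown solution to give the Hessian of the network, of which only an upper bound matters. The resulting estimate is local in space and pointwise in time (Theorem 1), and it gives a KL bound linear in the loss (Theorem 2). An example with a spurious mode shows that the remaining exponential dependence on the network is necessary, and that one of our two exponents is sharp (Theorem 3). The example also suggests a choice of collocation points that avoids this dependence (Theorem 4).

## 2 Related Works

Sampling by solving the log-density equation was proposed by Berner et al. (2024) and Sun et al. (2024). The closest work to ours is Shi et al. (2024), whose analysis builds on Deveney et al. (2023). To our knowledge, theirs is the best existing residual-based guarantee for DPS. For prescribed annealing paths, Albergo and Vanden-Eijnden (2024) bound the reverse KL divergence by the square root of a PINN loss evaluated along the sampler. For Hamilton–Jacobi–Bellman equations, Wang et al. (2022) show that an $L^2$ residual alone does not control the error in high dimension. Kim et al. (2025) obtain interior bounds without boundary data for stationary policy iteration, using $L^p$ residuals with $p>d$.

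Our proofs draw on several known ideas. The derivative of the relative Fisher information between two exact solutions of an FPE is computed by Wibisono (2025, Lemma 2). We add a residual and a cutoff, and control both without differentiating the residual. Semiconcavity of an approximate solution serves as a stability condition for first-order equations in Lin and Tadmor (2001). The profile $\mathrm e^{y/2}\sin\omega y$ in our second estimate is familiar from fronts with a cutoff (Brunet and Derrida, 1997). Theorem 4 is a PINN counterpart of a result of Hu et al. (2026), who bound the symmetrized KL error of a GFlowNet by a squared balance loss.

Discretization errors linear in $d$ are due to Benton et al. (2024) and Conforti et al. (2025), and we adapt their approach to the grid of Chen et al. (2023). Other samplers need fewer steps at high accuracy when accurate scores are given (Chen et al., 2026). These works take the score error as an input, whereas our contribution is to bound it.

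## 3 Background

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $\gamma=\mathcal N(0,I_d)$. Measures are identified with their densities. The symbol $\lesssim$ and the letters $c,C$ stand for universal constants.

**Diffusion models.** Let $\pi=\mu/Z$ be the target, with $\mu$ known. The forward process is
$$
\mathrm dX_t=-\tfrac12X_t\,\mathrm dt+\mathrm dW_t,\qquad X_0\sim\pi,\qquad 0\le t\le T,
$$
where $T\ge1$. Let $\pi_t$ be the law of $X_t$ and $\mathbf s_t=\nabla\log\pi_t$. The reversed process $Y_\tau=X_{T-\tau}$ is a weak solution of
$$
\mathrm dY_\tau=\big(\tfrac12Y_\tau+\mathbf s_{T-\tau}(Y_\tau)\big)\mathrm d\tau+\mathrm dW_\tau,\qquad Y_0\sim\pi_T \tag{1}
$$
(Haussmann and Pardoux, 1986).

**Log-density FPE and PINN.** The function $u_t^*=\log\pi_t+\log Z$ solves
$$
\partial_tu=\mathcal Lu:=\tfrac12\big(\Delta u+|\nabla u|^2+x\cdot\nabla u+d\big),\qquad u_0=\log\mu \tag{2}
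$$
(Lai et al., 2023). For a network $u_\theta$, the error and the residual are
$$
e_t=u_\theta(\cdot,t)-u^*_t,\qquad r_t=\partial_tu_\theta(\cdot,t)-\mathcal Lu_\theta(\cdot,t).
$$
DPS builds the initial condition into $u_\theta$ and minimizes the mean square of $r_t$ under collocation distributions $\nu_t$. The objective may also include the regularizer $L_{\rm reg}=\mathbb E_{x\sim\gamma}|\nabla u_\theta(x,T)+x|^2$.

**Diffusion-PINN Sampler.** Fix $0<h\le1/2$, and let $K\ge1$ be the smoothness constant in Assumption 1 below. The grid $0=t_0<\dots<t_N=T$ has steps
$$
h_k:=t_k-t_{k-1}=h\,\psi(t_k),\qquad \psi(t)=\min\{\max\{t,1/(4K)\},1\}.
$$
Given a domain $\Omega$, set $\widehat{\mathbf s}_t=\mathbf 1_\Omega\nabla u_\theta(\cdot,t)$. Starting from $\widehat Y_0\sim\gamma$, the sampler follows
$$
\mathrm d\widehat Y_\tau=\big(\tfrac12\widehat Y_\tau+\widehat\beta_\tau\big)\mathrm d\tau+\mathrm dW_\tau,\qquad
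\widehat\beta_\tau=\widehat{\mathbf s}_{t_k}(\widehat Y_{T-t_k})\quad\text{for }\tau\in[T-t_k,T-t_{k-1}). \tag{3}
$$
Its output $\widehat Y_T$ has law $\widehat\pi_T$.

**The existing guarantee.** Theorem 3 of Shi et al. (2024) assumes that $u_\theta=u^*$ on $\partial\Omega\times[0,T]$. It also assumes a $K$-Lipschitz score, a finite second moment $M_2$, a step parameter $h\lesssim1/d$, and collocation distributions that solve the FPE and satisfy $\pi_t\le R_t\nu_t$ on $\Omega$. Its conclusion is
$$
\mathrm{KL}(\pi\|\widehat\pi_T)\lesssim(d+M_2)\mathrm e^{-T}+d^2h(T+\log K)+T\delta_0+\delta_1+C_5\delta_2+C_2\Big(\delta_2\sum_kh_kR_{t_k}\Big)^{1/2}. \tag{4}
$$
Here $\delta_0$ bounds $\int_{\Omega^c}|\mathbf s_t|^2\mathrm d\pi_t$. For a free parameter $\alpha>0$,
$$
\delta_1=\alpha\sum_kh_kR_{t_k}\|r_{t_k}\|^2_{L^2(\Omega;\nu_{t_k})},\qquad
\delta_2=\alpha\sum_kh_kR_{t_k}\int_0^{t_k}\mathrm e^{C_1(t_k-t)}\|r_t\|^2_{L^2(\Omega;\nu_t)}\mathrm dt .
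$$
The constants $C_1,C_2,C_5$ involve suprema over $\Omega$ of derivatives of $u_\theta$, $u^*$ and $\log\nu_t$. Even when $\pi=\nu_t=\gamma$ and $u_\theta=u^*$, their formula gives $C_1=1/\alpha+\frac94\sup_\Omega|x|^2$. This is at least of order $d$ whenever $\gamma(\Omega)\ge1/2$.

## 4 Theoretical Guarantees

### 4.1 Approximation Error of PINN without Boundary Data

The following assumptions are in force throughout.

**Assumption 1.** The density $\pi$ is positive and $C^2$, $\nabla^2\log\pi\succeq-KI_d$ for some $K\ge1$, and $M_2:=\mathbb E_\pi|x|^2<\infty$.

**Assumption 2.** The network $u_\theta$ is $C^2$ on $\Omega\times[0,T]$ and $u_\theta(\cdot,0)=\log\mu$. One of the following holds.

- (Local case.) $\Omega$ is compact and contains $B_{2\rho}$ for some $\rho\ge1$.
- (Global case.) $\Omega=\mathbb R^d$ and $\sup_{x,t}|\nabla u_\theta(x,t)|/(1+|x|)<\infty$. We then set $\rho=\infty$.

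**Assumption 3.** $\pi_t\le R_t\nu_t$ on $\Omega$ for every $t\in[0,T]$.

Nothing is imposed on $\partial\Omega$. The family $\nu_t$ need not be smooth or solve an equation, so uniform collocation is included. Define
$$
\ell(t)=R_t\|r_t\|^2_{L^2(\Omega;\nu_t)},\qquad L_{\rm PINN}=\int_0^T\ell(t)\,\mathrm dt,\qquad
\delta=\sup_{t\le T}\int_{|x|>\rho}\big(1+|\mathbf s_t|^2+|\widehat{\mathbf s}_t|^2\big)\mathrm d\pi_t .
$$
The loss $L_{\rm PINN}$ carries no exponential weight, and $\delta_1/\alpha$ is a Riemann sum for it. The tail term $\delta$ vanishes in the global case.

We measure regularity in two ways. For the first, choose continuous functions $\lambda,b$ on $[0,T]$ and $C^1$ vector fields $V_t$ such that, on $\Omega$,
$$
\nabla^2u_\theta(\cdot,t)+I_d-\operatorname{Sym}\nabla V_t\preceq\lambda(t)I_d,\qquad |V_t|\le b(t), \tag{5}
$$
where $\operatorname{Sym}$ denotes the symmetric part. Set
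$$
\kappa(t)=2\lambda(t)+10\,b(t)^2,\qquad \bar\kappa=\max_{t\le T}\kappa(t)_+ .
$$
Condition (5) concerns only the network. With $V_t=0$ it is a one-sided Hessian bound, and with $V_t=\nabla u_\theta$ and $\lambda=1$ it is a gradient bound.

For the second, choose a continuous function $a$ with $|\nabla e_t|\le a(t)$ on $\Omega$, and set
$$
S=\int_0^Ta(t)^2\,\mathrm dt .
$$
Both choices are always possible in the local case. In the global case we assume (5), and we put $S=\infty$ if no function $a$ exists.

**Theorem 1.** *Under Assumptions 1–3, for every $t\in[0,T]$,*
$$
\|\nabla e_t\|^2_{L^2(B_\rho;\pi_t)}\lesssim\sqrt K\int_0^t\exp\Big(\int_\sigma^t\big(\kappa(t')-\tfrac12\big)\mathrm dt'\Big)\big(\ell(\sigma)+\delta\big)\,\mathrm d\sigma. \tag{6}
$$
*If $S<\infty$, then also*
$$
\sup_{t\le T}\int_{B_\rho}\min\{e_t^2,1\}\,\mathrm d\pi_t+\int_0^T\|\nabla e_t\|^2_{L^2(B_\rho;\pi_t)}\mathrm dt
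\lesssim T\,\mathrm e^{S/8+3S^{1/3}}\big(L_{\rm PINN}+\delta\big). \tag{7}
$$

The proof is in Appendix A.2.

### 4.2 Convergence of Diffusion-PINN Sampler

Our main result combines Theorem 1 with a discretization bound. It is proved in Appendix A.3.

**Theorem 2.** *Under Assumptions 1–3, for $0<h\le1/2$,*
$$
\mathrm{KL}(\pi\|\widehat\pi_T)\lesssim(d+M_2)\mathrm e^{-T}+dh(T+\log K)+\min\{\Gamma_1,\Gamma_2\}\,\big(L_{\rm PINN}+T\delta\big), \tag{8}
$$
*where*
$$
\Gamma_1=\sqrt K\exp\Big(\int_0^T\big(\kappa(t)-\tfrac14\big)_+\mathrm dt\Big),\qquad
\Gamma_2=(1+h\bar\kappa)\,T\,\mathrm e^{S/8+3S^{1/3}} .
$$
*The number of steps satisfies $N\le(T+\log4K)/h$.*

Thus KL error $O(\varepsilon^2)$ is reached in $\widetilde O(d/\varepsilon^2)$ steps once $L_{\rm PINN}+T\delta\le\varepsilon^2/\min\{\Gamma_1,\Gamma_2\}$. In comparison, (4) needs $\widetilde O(d^2/\varepsilon^2)$ steps and an exponentially weighted loss of order $\varepsilon^4$.

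**Remark 1 (Size of the factors).** If $\nabla^2u_\theta\preceq-\frac78I_d$, as for a network with nearly Gaussian curvature, then $\Gamma_1=\sqrt K$ for all $d$ and $T$. The weight in (4) reaches $\mathrm e^{cdT}$ already for the Gaussian. Any dimension-independent upper bound on $\nabla^2u_\theta$ gives $\Gamma_1=\sqrt K\mathrm e^{O(T)}$, which is polynomial when $T=\log((d+M_2)/\varepsilon^2)$.

If $\pi$ is a mixture of unit-covariance Gaussians with centers in $B_D$, then $K=1$. Moreover, $\nabla^2u_t^*+I_d$ is the covariance of a measure on $B_{D\mathrm e^{-t/2}}$, so it is at most $D^2\mathrm e^{-t}I_d$. Every network obeying the same bound has $\Gamma_1\le\mathrm e^{2D^2}$, for all $d$ and $T$.

Finally, let $\widehat B_1$ and $B_1^*$ bound $|\nabla u_\theta|^2$ and $|\nabla u^*|^2$ on $\Omega$. Then one may take $S/8=T(\widehat B_1+B_1^*)/4$, which is half of what these two constants contribute to $C_1T$ in (4).

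**Remark 2 (The linear rate is optimal).** Take $\mu=\nu_t=\gamma$, $\Omega=\mathbb R^d$ and $u_\theta=\log\gamma+\varepsilon t\mathrm e^{-t/2}x_1$ with $0<\varepsilon\le1$. Then $\Gamma_1=1$ and $r_t=\varepsilon\mathrm e^{-t/2}x_1-\frac12\varepsilon^2t^2\mathrm e^{-t}$, so $L_{\rm PINN}\le2\varepsilon^2$. As $h\to0$, the output tends to a unit-covariance Gaussian whose mean has norm $\varepsilon\int_0^Tt\mathrm e^{-t}\mathrm dt\ge\varepsilon/4$. Its KL error is at least $\varepsilon^2/32$.

### 4.3 Failure of a Small Residual to Exclude Spurious Modes

Both factors in Theorem 2 are exponential in the regularity of the network. The next result, proved in Appendix A.4, shows that this cannot be avoided. It uses a Gaussian target, ideal collocation, and a single softplus unit.

**Theorem 3.** *There are universal constants $D_0,c_0>0$ with the following property. Let $d\ge1$, $\mu=\pi=\nu_t=\gamma$, $K=R_t=1$ and $\Omega=\mathbb R^d$. For every $D\ge D_0$ there is a smooth $u_\theta$ satisfying Assumption 2 with*
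$$
S\le D^2,\qquad \int_0^T\kappa(t)_+\,\mathrm dt\le\frac{D^2}2,\qquad \bar\kappa\le\frac{D^2}2,\qquad
L_{\rm PINN}\le100D^3\mathrm e^{-D^2/8},\qquad L_{\rm reg}\le D^2\mathrm e^{-T},
$$
*such that $\mathrm{KL}(\pi\|\widehat\pi_T)\ge1/4$ whenever $(d+D^2)\mathrm e^{-T}+dhT\le c_0$.*

Fix $d$, let $D\to\infty$, and take $T\approx3\log D$ and $h\le D^{-2}$. Any valid factor in (8) must then be $\gtrsim D^{-3}\mathrm e^{D^2/8}$. Hence **the constant $1/8$ in $\Gamma_2$ is optimal**, and $\Gamma_1$ cannot be replaced by $\Gamma_1^{\,p}$ for any $p<1/4$.

### 4.4 Theoretical Comparison with Collocation along the Sampler

In Theorem 3, the residual is large in a region that the sampler visits but the collocation points almost never do. We therefore consider evaluating the residual along (3) as well. Define
$$
\widehat L_{\rm PINN}=\int_0^T\mathbb E\,r_{T-\tau}(\widehat Y_\tau)^2\,\mathrm d\tau,\qquad
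L_{\rm disc}=\int_0^T\mathbb E\big|\nabla u_\theta(\widehat Y_\tau,T-\tau)-\widehat\beta_\tau\big|^2\mathrm d\tau .
$$
The second quantity measures how much the learned score changes within a step. Both can be estimated by running the sampler.

**Theorem 4.** *Let Assumptions 1–3 hold in the global case. Suppose that $\nabla^2u_\theta+I_d\preceq\Lambda I_d$ with $\Lambda\ge1$, and that $h\le1/(2\Lambda)$. Then*
$$
\mathrm{KL}(\pi\|\widehat\pi_T)+\mathrm{KL}(\widehat\pi_T\|\pi)\lesssim\Lambda(d+M_2)\mathrm e^{-T}+dh(T+\log K)+L_{\rm disc}+L_{\rm reg}+T\big(L_{\rm PINN}+\widehat L_{\rm PINN}\big).
$$

The proof is in Appendix A.5. This bound has no exponential amplification, however far apart the modes of $\pi$ are.

## 5 Conclusion

We showed that the standard PINN loss controls the KL error of DPS linearly, without boundary data and without explicit dependence on the dimension in the amplification factor. The remaining exponential factor reflects the creation of spurious modes, and we identified its sharp exponent under a gradient bound. Evaluating the residual along the sampler removes this factor. Appendix B describes what remains open.

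## A Proofs

**Notations.** We write $\mathbb E_t$ and $\|\cdot\|_t$ for the expectation and the $L^2$ norm under $\pi_t$. The vector $\xi\sim\gamma$ is independent of $X_0$. Set $w=\nabla e$ and
$$
\mathcal G=\tfrac12(\Delta-x\cdot\nabla),\qquad
\mathcal D=\partial_t-\tfrac12\Delta-\big(\tfrac x2+\mathbf s_t\big)\cdot\nabla,\qquad
\operatorname{div}_tU=\nabla\cdot U+\mathbf s_t\cdot U .
$$
Integration by parts reads $\mathbb E_t[U\cdot\nabla F]=-\mathbb E_t[F\operatorname{div}_tU]$ when $U$ or $F$ has compact support. Subtracting (2) from the definition of $r$ gives
$$
\mathcal De=\tfrac12|w|^2+r. \tag{9}
$$
Finally, let $K_t=(\mathrm e^{-t}/K+1-\mathrm e^{-t})^{-1}\in[1,K]$. This function is nonincreasing and $(\log K_t)'=1-K_t$, so
$$
\int_0^\infty(K_t-1)\,\mathrm dt=\log K. \tag{10}
$$

### A.1 Auxiliary Lemmas

We first record the regularity of the forward marginals, and then two weighted identities.

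**Lemma 1.** *Under Assumption 1, the following hold.*

1. *$\nabla^2u_t^*\succeq-K_tI_d$.*
2. *The functions $u^*$ and $\mathbf s$ are continuous on $\mathbb R^d\times[0,T]$ and smooth for $t>0$. The ratio $(|u_t^*(x)|+|\mathbf s_t(x)|^2)/(1+|x|^2)$ is bounded on $\mathbb R^d\times[0,T]$.*
3. *$J(t):=\mathbb E_t|\mathbf s_t|^2\le dK_t$.*

*Proof.* Write $\pi=f\cdot\mathcal N(0,K^{-1}I_d)$, where $f$ is log-convex. The forward process started from $\mathcal N(0,K^{-1}I_d)$ has marginal $\mathcal N(0,K_t^{-1}I_d)$. Gaussian conditioning therefore gives scalars $p_t,q_t$ with
$$
\pi_t(x)=\mathcal N(x;0,K_t^{-1}I_d)\,\mathbb Ef(p_tx+q_t\xi).
$$
The expectation is log-convex in $x$ by Hölder's inequality. This proves part 1.

By part 1 and Taylor's formula,
$$
1\ge\pi_t(x)\int\mathrm e^{\mathbf s_t(x)\cdot z-K|z|^2/2}\mathrm dz
=\pi_t(x)\,\mathrm e^{|\mathbf s_t(x)|^2/(2K)}\int\mathrm e^{-K|z|^2/2}\mathrm dz. \tag{11}
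$$
At $t=0$, this shows that $\pi$ and $\nabla\pi$ are bounded. The formula $\pi_t(x)=\mathrm e^{dt/2}\,\mathbb E\,\pi\big(\mathrm e^{t/2}(x-\sqrt{1-\mathrm e^{-t}}\,\xi)\big)$ then gives joint continuity of $\pi_t$ and $\nabla\pi_t$. Smoothness for $t>0$ comes from the Gaussian kernel. Part 1 also gives
$$
\log\pi_t(x)\ge\log\pi_t(0)+\mathbf s_t(0)\cdot x-K|x|^2/2 .
$$
Together with (11), this proves the growth bound in part 2.

For part 3, take smooth cutoffs $0\le\vartheta_n\le1$, equal to $1$ on $B_n$, with $|\nabla\vartheta_n|\le C/n$. Then
$$
\mathbb E_t[\vartheta_n|\mathbf s_t|^2]=-\mathbb E_t[\vartheta_n\Delta u_t^*+\nabla\vartheta_n\cdot\mathbf s_t]\le dK_t+\frac Cn\mathbb E_t|\mathbf s_t| .
$$
Let $n\to\infty$. ∎

**Lemma 2.** *Let $0<t<T$, $\eta\in C_c^\infty(\mathbb R^d)$ and $U\in C^1_c(\mathbb R^d;\mathbb R^d)$, and let $F(x,t)$ be $C^2$. Then*
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E_t[\eta F]=\mathbb E_t[\eta\,\mathcal DF]+\mathbb E_t[F\,\mathcal G\eta], \tag{12}
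$$
$$
\|\operatorname{div}_tU\|_t^2\le\|\nabla U\|_t^2+K_t\|U\|_t^2. \tag{13}
$$

*Proof.* Since $\mathcal G$ generates the forward process, the left side of (12) equals
$$
\mathbb E_t[\eta\,\partial_tF+\eta\,\mathcal GF+F\,\mathcal G\eta+\nabla\eta\cdot\nabla F].
$$
The last term contributes $-\mathbb E_t[\eta(\Delta F+\mathbf s_t\cdot\nabla F)]$, which gives (12).

For smooth $U$ we have $\partial_i\operatorname{div}_tU=\operatorname{div}_t(\partial_iU)+(\nabla^2u^*_t\,U)_i$. Two integrations by parts give
$$
\|\operatorname{div}_tU\|_t^2=-\mathbb E_t[U\cdot\nabla\operatorname{div}_tU]
=\mathbb E_t\sum_{i,j}\partial_jU_i\,\partial_iU_j-\mathbb E_t[U^\top\nabla^2u_t^*\,U].
$$
Cauchy–Schwarz and Lemma 1 yield (13). The case $U\in C_c^1$ follows by mollification. ∎

### A.2 Proof of Theorem 1

It suffices to work with a finite radius $\rho$. In the global case, the arguments below apply with every finite $\rho\ge1$ and the corresponding value of $\delta$. This value tends to zero as $\rho\to\infty$, because both scores grow at most linearly and $|X_t|$ is stochastically dominated by $|X_0|+|\xi|\in L^2$. The global statements then follow by monotone convergence.

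Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$. Put $\chi(x)=\chi_0(|x|^2/\rho^2)$ and $\eta=\chi^2$. With $\Psi=\chi_0^2$ and $y=|x|^2/\rho^2$,
$$
\mathcal G\eta=\frac d{\rho^2}\Psi'(y)+\frac{2y}{\rho^2}\Psi''(y)-y\Psi'(y).
$$
The only term containing $d$ is nonpositive. Hence both $\mathcal G\eta$ and $|\nabla\chi|^2$ are at most $C\,\mathbf 1_{\{\rho<|x|<2\rho\}}$, and
$$
\mathbb E_t[|w|^2\mathcal G\eta]\le C\delta,\qquad \mathbb E_t[|w|^2|\nabla\chi|^2]\le C\delta,\qquad \mathbb E_t[(\mathcal G\eta)_+]\le C\delta. \tag{14}
$$
Define the localized score error
$$
\mathcal I(t)=\mathbb E_t[\eta|w|^2]\ge\|\nabla e_t\|^2_{L^2(B_\rho;\pi_t)}.
$$
By Lemma 1 and Assumption 2, $\mathcal I$ is continuous on $[0,T]$ and $C^1$ on $(0,T)$, with $\mathcal I(0)=0$. The key estimate is the following.

**Lemma 3.** *For $0<t<T$,*
$$
\mathcal I'(t)\le\big(\kappa(t)-1+\tfrac12K_t\big)\mathcal I(t)+8\ell(t)+C\delta. \tag{15}
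$$

*Proof.* Suppose first that $u_\theta$ is smooth. Differentiating (9) in $x$ gives
$$
\mathcal Dw=\big(\tfrac12I_d+\nabla^2u^*\big)w+(\nabla^2e)\,w+\nabla r=\big(\tfrac12I_d+\nabla^2u_\theta\big)w+\nabla r .
$$
Since $\mathcal D|w|^2=2w\cdot\mathcal Dw-|\nabla w|^2$, we obtain
$$
\mathcal D|w|^2=-|w|^2-|\nabla w|^2+2w^\top(\nabla^2u_\theta+I_d)w+2w\cdot\nabla r .
$$
Set $A=\mathbb E_t[\eta|\nabla w|^2]$ and $H=\operatorname{div}_t(\chi w)+w\cdot\nabla\chi$, so that $\operatorname{div}_t(\eta w)=\chi H$. Apply (12) and integrate the term containing $\nabla r$ by parts:
$$
\mathcal I'=-\mathcal I-A+2\mathbb E_t[\eta\,w^\top(\nabla^2u_\theta+I_d)w]-2\mathbb E_t[\chi rH]+\mathbb E_t[|w|^2\mathcal G\eta]. \tag{16}
$$
Both sides of (16) involve only space-time derivatives of $u_\theta$ of order at most two, on a compact subset of the interior of $\Omega$. By mollification, (16) therefore holds for every $C^2$ network.

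By (13), (14) and the triangle inequality, $\|H\|_t\le(A+K_t\mathcal I)^{1/2}+C\sqrt\delta$. Hence
$$
\|H\|_t^2\le2A+2K_t\mathcal I+C\delta. \tag{17}
$$
Assumption 3 gives $\|\chi r\|_t^2\le\ell(t)$, so
$$
-2\mathbb E_t[\chi rH]\le8\ell(t)+\tfrac18\|H\|_t^2. \tag{18}
$$
By (5), the Hessian term in (16) is at most $2\lambda\mathcal I+2\mathbb E_t[\eta\,w^\top(\nabla V_t)w]$. We use the identity $w^\top(\nabla V_t)w=w\cdot\nabla(V_t\cdot w)-V_t\cdot(\nabla w)w$ and integrate by parts:
$$
\begin{aligned}
2\mathbb E_t[\eta\,w^\top(\nabla V_t)w]
&=-2\mathbb E_t[\chi(V_t\cdot w)H]-2\mathbb E_t[\eta\,V_t\cdot(\nabla w)w]\\
&\le2b\sqrt{\mathcal I}\,\|H\|_t+2b\sqrt{\mathcal IA}\\
&\le10b^2\mathcal I+\tfrac18\|H\|_t^2+\tfrac12A .
\end{aligned} \tag{19}
$$
Insert (14) and (17)–(19) into (16). The coefficient of $A$ is $-1+\frac12+\frac12=0$, and the remaining terms give (15). ∎

*Proof of (6).* Write $\kappa-1+\frac12K_t=(\kappa-\frac12)+\frac12(K_t-1)$ and apply Grönwall's inequality to (15). By (10), the second summand contributes a factor of at most $\sqrt K$. ∎

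*Proof of (7).* Let
$$
\omega=\max\{S,1\}^{-1/3},\qquad q=\tfrac14+\omega^2,\qquad m=\mathrm e^{5/(2\omega)},
$$
and let $y_\omega<4/\omega$ be the first positive zero of $\sin\omega y$. Define $\phi$ by $\phi(0)=0$ and
$$
\phi'(y)=\omega^{-1}\mathrm e^{y/2}\sin(\omega y)\,\mathbf 1_{\{|y|\le y_\omega\}} .
$$
Then $\phi'$ is Lipschitz and $y\phi'(y)\ge0$. We claim that
$$
\phi''-\phi'+q\phi\ge1\ \text{ a.e.},\qquad (\phi')^2\le2m\phi,\qquad 0\le\phi\le8m. \tag{20}
$$

On $(-y_\omega,y_\omega)$ we have $\phi'''-\phi''+q\phi'=0$, so $\phi''-\phi'+q\phi=\phi''(0)=1$. On the same interval,
$$
\phi''=\mathrm e^{y/2}\Big(\cos\omega y+\frac{\sin\omega y}{2\omega}\Big),\qquad |\phi''|\le\mathrm e^{2/\omega}\Big(1+\frac1{2\omega}\Big)\le m .
$$
Taking limits at the endpoints gives $q\phi(\pm y_\omega)=1+\mathrm e^{\pm y_\omega/2}\in[1,2m]$. Since $\phi$ is constant beyond each endpoint, the first and third claims follow. The second follows by integrating $|((\phi')^2)'|\le2m|\phi'|$ from $0$.

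In addition, $\omega\le1$ implies $|\phi'(y)|\ge\mathrm e^{-1/2}\sin(1)\,|y|\ge|y|/2$ for $|y|\le1$. Therefore
$$
\phi(y)\ge\tfrac14\min\{y^2,1\}. \tag{21}
$$

Let $\phi_n$ be standard mollifications of $\phi$. They satisfy (20), by linearity and Jensen's inequality, and converge uniformly to $\phi$. By (9), (20) and Young's inequality,
$$
\begin{aligned}
\mathcal D\phi_n(e)&=\phi_n'(e)\,r+\tfrac12\big(\phi_n'(e)-\phi_n''(e)\big)|w|^2\\
&\le\Big(\frac1T+\frac q2a(t)^2\Big)\phi_n(e)+\frac{mT}2r^2-\frac12|w|^2 .
\end{aligned}
$$
For $F_n(t)=\mathbb E_t[\eta\,\phi_n(e_t)]$, (12) and (14) now give
$$
F_n'+\tfrac12\mathcal I\le\Big(\frac1T+\frac q2a^2\Big)F_n+\frac{mT}2\ell+Cm\delta .
$$
Apply Grönwall's inequality to $F_n(t)+\frac12\int_0^t\mathcal I$ and let $n\to\infty$. Since $F_n(0)\to0$,
$$
\mathbb E_t[\eta\,\phi(e_t)]+\frac12\int_0^t\mathcal I\lesssim mT\,\mathrm e^{qS/2}\big(L_{\rm PINN}+\delta\big).
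$$
For $S\ge1$ we have $m\,\mathrm e^{qS/2}=\mathrm e^{S/8+3S^{1/3}}$. For $S<1$ this factor is bounded by a universal constant. Together with (21), this proves (7). ∎

### A.3 Proof of Theorem 2

We use the following standard form of Girsanov's theorem. The growth condition makes the exponential densities true martingales and gives uniqueness in law (Karatzas and Shreve, 1991, Corollary 3.5.16 and Proposition 5.3.10).

**Proposition 1.** *For $i=1,2$, let $P^i$ be the law on $C([0,T];\mathbb R^d)$ of a weak solution of $\mathrm dY_\tau=b^i_\tau(Y)\mathrm d\tau+\mathrm dW_\tau$, with an initial law $P_0^i$ of finite second moment. Suppose that the drifts are progressively measurable and that $|b^i_\tau(y)|/(1+\max_{\sigma\le\tau}|y_\sigma|)$ is bounded. Then $\mathbb E_{P^i}\max_\tau|Y_\tau|^2<\infty$, and*
$$
\mathrm{KL}(P^1\|P^2)=\mathrm{KL}(P_0^1\|P_0^2)+\frac12\mathbb E_{P^1}\int_0^T|b^1_\tau-b^2_\tau|^2\mathrm d\tau .
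$$

**Lemma 4.** *Under Assumption 1, run (3) with any measurable scores $\widehat{\mathbf s}_{t_k}$ of at most linear growth. Then $hN\le T+\log4K$, and*
$$
\mathrm{KL}(\pi\|\widehat\pi_T)\lesssim(d+M_2)\mathrm e^{-T}+dh(T+\log K)+\sum_kh_k\|\widehat{\mathbf s}_{t_k}-\mathbf s_{t_k}\|_{t_k}^2 .
$$

*Proof.* Since $\psi$ is nondecreasing,
$$
hN=\sum_k\frac{h_k}{\psi(t_k)}\le\int_0^T\frac{\mathrm dt}{\psi(t)}=T+\log4K .
$$
Apply Proposition 1 to (1) and (3). By data processing,
$$
\mathrm{KL}(\pi\|\widehat\pi_T)\le\mathrm{KL}(\pi_T\|\gamma)+\sum_kh_k\|\widehat{\mathbf s}_{t_k}-\mathbf s_{t_k}\|^2_{t_k}+\sum_k\int_{t_{k-1}}^{t_k}\mathbb E|\mathbf s_t(X_t)-\mathbf s_{t_k}(X_{t_k})|^2\mathrm dt. \tag{22}
$$
By convexity of KL and $T\ge1$,
$$
\mathrm{KL}(\pi_T\|\gamma)\le\tfrac12\big(M_2\mathrm e^{-T}-d\,\mathrm e^{-T}-d\log(1-\mathrm e^{-T})\big)\le(d+M_2)\mathrm e^{-T}.
$$

It remains to bound the last sum in (22). We have $K_t\le\min\{K,(1-\mathrm e^{-t})^{-1}\}\le2/\psi(t)$. Since $\psi$ is $1$-Lipschitz, $\psi(t_{k-1})\ge(1-h)\psi(t_k)\ge\psi(t_k)/2$. It follows that
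$$
h_kK_{t_{k-1}}\le4h,\qquad 0\le h_{k+1}-h_k\le h\,h_{k+1}. \tag{23}
$$
For $t<t'$, differentiate the Gaussian transition kernel and integrate by parts to obtain
$$
\mathbb E[\mathbf s_t(X_t)\mid X_{t'}]=\mathrm e^{-(t'-t)/2}\,\mathbf s_{t'}(X_{t'}).
$$
Consequently $J(t')\le\mathrm e^{t'-t}J(t)$, and
$$
\mathbb E|\mathbf s_t(X_t)-\mathbf s_{t'}(X_{t'})|^2=J(t)+\big(1-2\mathrm e^{-(t'-t)/2}\big)J(t')\le J(t)-J(t')+(t'-t)J(t').
$$
Write $J_k=J(t_k)$. By Lemma 1 and (23), the $k$-th integrand in (22) is at most
$$
(1+2h_k)J_{k-1}-J_k+h_kJ_k\le J_{k-1}-J_k+12dh .
$$
Summation by parts and (23) give
$$
\sum_{k=1}^Nh_k(J_{k-1}-J_k)\le h_1J_0+\sum_{k=1}^{N-1}(h_{k+1}-h_k)J_k\le4dh+4dh^2N .
$$
The last sum in (22) is therefore $\lesssim dh(T+\log K)$. ∎

*Proof of Theorem 2.* As before, we take $\rho$ finite and let $\rho\to\infty$ at the end in the global case. Splitting the integral at $|x|=\rho$ gives
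$$
\sum_kh_k\|\widehat{\mathbf s}_{t_k}-\mathbf s_{t_k}\|^2_{t_k}\le\sum_kh_k\mathcal I(t_k)+2T\delta. \tag{24}
$$
Since $\Gamma_1,\Gamma_2\ge1$, Lemma 4 reduces the theorem to showing that $\sum_kh_k\mathcal I(t_k)\lesssim\Gamma_i(L_{\rm PINN}+T\delta)$ for $i=1,2$.

The proof of (6) bounds $\mathcal I$ itself, so
$$
\mathcal I(t_k)\lesssim\Gamma_1\int_0^{t_k}\mathrm e^{-(t_k-\sigma)/4}\big(\ell(\sigma)+\delta\big)\mathrm d\sigma .
$$
For every $\sigma$ we have $\sum_{k:\,t_k\ge\sigma}h_k\mathrm e^{-(t_k-\sigma)/4}\le h+4$. This proves the case $i=1$.

For $\sigma\in[t_{k-1},t_k]$, Lemma 3 gives
$$
\mathcal I(t_k)\le\mathcal I(\sigma)+\int_{t_{k-1}}^{t_k}\Big[\big(\bar\kappa+\tfrac12K_{t_{k-1}}\big)\mathcal I(t)+8\ell(t)+C\delta\Big]\mathrm dt .
$$
Integrate in $\sigma$, use (23), and sum over $k$:
$$
\sum_kh_k\mathcal I(t_k)\le(3+h\bar\kappa)\int_0^T\mathcal I(t)\,\mathrm dt+Ch\,(L_{\rm PINN}+T\delta). \tag{25}
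$$
The bound on $\int_0^T\mathcal I$ from the proof of (7) now gives the case $i=2$. ∎

### A.4 Proof of Theorem 3

Assume $D\ge2$, and set
$$
D_t=D\mathrm e^{-t/2},\qquad z=D_tx_1-\tfrac12D_t^2,\qquad \Phi(x,t)=\log(1+\mathrm e^z),\qquad t_*=D^{-3}.
$$
Choose a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta(0)=0$, $\zeta=1$ on $[t_*,\infty)$ and $|\zeta'|\le2/t_*$. Define
$$
u_\theta(x,t)=\log\gamma(x)+\zeta(t)\Phi(x,t).
$$

**Regularity.** We have $|\nabla\Phi|\le D_t$ and $0\preceq\nabla^2\Phi\preceq\frac14D_t^2I_d$. Assumption 2 holds, and we may take $a(t)=D_t$, $V_t=0$ and $\kappa(t)=D_t^2/2$. This gives the stated bounds on $S$, $\kappa$ and $L_{\rm reg}$.

**Residual.** Let $\widetilde\pi=\frac12\gamma+\frac12\mathcal N\big((D,0,\dots,0),I_d\big)$. Its forward marginals satisfy $2\widetilde\pi_t=\gamma\,\mathrm e^{\Phi}$, so $\log\gamma+\Phi$ has zero residual. In general, the residual of $\log\gamma+v$ is $\partial_tv-\mathcal Gv-\frac12|\nabla v|^2$. Therefore
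$$
r=\zeta'\Phi+\tfrac12\zeta(1-\zeta)|\nabla\Phi|^2,
$$
which vanishes for $t\ge t_*$. Since $\Phi\le4\mathrm e^{z/4}$ and $|\nabla\Phi|^2\le D^2\min\{1,\mathrm e^{2z}\}\le D^2\mathrm e^{z/4}$, we have $|r|\le9D^3\mathrm e^{z/4}$. Moreover, $\mathbb E_\gamma\mathrm e^{z/2}=\mathrm e^{-D_t^2/8}$, and $D_t^2\ge D^2-\frac12$ for $t\le t_*$. Hence
$$
L_{\rm PINN}\le81D^6\,t_*\,\mathrm e^{1/16}\,\mathrm e^{-D^2/8}\le100D^3\mathrm e^{-D^2/8}.
$$

**Output of the sampler.** Since $\Phi$ is convex in $x$, the density $\widetilde\pi$ satisfies Assumption 1 with $K=1$ and second moment $d+D^2/2$. The difference $\nabla u_\theta-\nabla\log\widetilde\pi_t=(\zeta-1)\nabla\Phi$ is bounded by $D$ and vanishes for $t\ge t_*$. Applying Lemma 4 with target $\widetilde\pi$ gives
$$
\mathrm{KL}(\widetilde\pi\|\widehat\pi_T)\lesssim(d+D^2)\mathrm e^{-T}+dhT+D^2t_*\le c_0+D^{-1}.
$$
On the other hand, $\mathrm{TV}(\gamma,\widetilde\pi)$ does not depend on $d$ and tends to $1/2$ as $D\to\infty$. For $c_0$ small and $D_0$ large, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\gamma,\widehat\pi_T)\ge2/5$. A second application of Pinsker's inequality yields $\mathrm{KL}(\gamma\|\widehat\pi_T)\ge8/25>1/4$. ∎

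### A.5 Proof of Theorem 4

We may assume that the right side of the claimed bound is finite. Let $P$ and $Q$ be the path laws of (1) and (3), and write $Y$ for the coordinate process. Set
$$
\Xi=\int_0^Tr_{T-\tau}(Y_\tau)\,\mathrm d\tau,\qquad \mathcal E=\int_0^T\|\nabla e_t\|_t^2\,\mathrm dt,\qquad v=u_\theta(\cdot,T)-\log\gamma .
$$
Suppose that $\mathrm dY_\tau=(\frac12Y_\tau+\beta_\tau)\mathrm d\tau+\mathrm dW_\tau$. Itô's formula and (9) give, for $\tau<T$,
$$
\mathrm d\,e_{T-\tau}(Y_\tau)=\Big(-r+\tfrac12|\beta_\tau-\mathbf s|^2-\tfrac12|\beta_\tau-\nabla u_\theta|^2\Big)\mathrm d\tau+w\cdot\mathrm dW_\tau,
$$
where all functions are evaluated at $(Y_\tau,T-\tau)$. By Lemma 1 and Assumption 2, $w$ grows at most linearly and $e$ at most quadratically. Under both $P$ and $Q$, we may thus take expectations and let $\tau\uparrow T$ by dominated convergence. Since $e_0=0$,
$$
\mathbb E_{\pi_T}e_T=\mathbb E_P\Xi+\tfrac12\mathcal E,\qquad
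\mathbb E_\gamma e_T=\mathbb E_Q\Xi-\tfrac12\mathbb E_Q\int_0^T|\widehat\beta_\tau-\mathbf s|^2\mathrm d\tau+\tfrac12L_{\rm disc}.
$$
Subtract these identities, and use $e_T=v-\log(\pi_T/\gamma)-\log Z$ together with Proposition 1. This gives
$$
\tfrac12\mathcal E+\mathrm{KL}(Q\|P)+\mathrm{KL}(\pi_T\|\gamma)=(\mathbb E_Q\Xi-\mathbb E_P\Xi)+(\mathbb E_{\pi_T}v-\mathbb E_\gamma v)+\tfrac12L_{\rm disc}. \tag{26}
$$

For the first difference, use Cauchy–Schwarz and the Hellinger bound $\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dP})^2\le\mathrm{KL}(Q\|P)$:
$$
\begin{aligned}
\mathbb E_Q\Xi-\mathbb E_P\Xi&\le\big(2\,\mathrm{KL}(Q\|P)\,(\mathbb E_P\Xi^2+\mathbb E_Q\Xi^2)\big)^{1/2}\\
&\le\tfrac12\mathrm{KL}(Q\|P)+T\big(L_{\rm PINN}+\widehat L_{\rm PINN}\big).
\end{aligned}
$$
For the second, take another independent $\xi'\sim\gamma$ and set
$$
X'=\mathrm e^{-T/2}X_0+\sqrt{1-\mathrm e^{-T}}\,\xi\sim\pi_T,\qquad G=\mathrm e^{-T/2}\xi'+\sqrt{1-\mathrm e^{-T}}\,\xi\sim\gamma .
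$$
Then $\mathbb E|X'-G|^2=(d+M_2)\mathrm e^{-T}$. Since $\nabla^2v\preceq\Lambda I_d$ and $\mathbb E_\gamma|\nabla v|^2=L_{\rm reg}$,
$$
\mathbb E_{\pi_T}v-\mathbb E_\gamma v\le\mathbb E\big[\nabla v(G)\cdot(X'-G)\big]+\frac\Lambda2\mathbb E|X'-G|^2\le\tfrac12L_{\rm reg}+\Lambda(d+M_2)\mathrm e^{-T}.
$$
The divergence $\mathrm{KL}(Q\|P)$ is finite by Lemma 1 and Proposition 1, so it can be absorbed into the left side of (26). We obtain
$$
\mathcal E+\mathrm{KL}(Q\|P)\le2T\big(L_{\rm PINN}+\widehat L_{\rm PINN}\big)+L_{\rm reg}+L_{\rm disc}+2\Lambda(d+M_2)\mathrm e^{-T}. \tag{27}
$$
By data processing, (27) bounds $\mathrm{KL}(\widehat\pi_T\|\pi)$.

For the other direction, use (24) and (25) with $\bar\kappa=2\Lambda$ and let $\rho\to\infty$. Since $h\bar\kappa\le1$,
$$
\sum_kh_k\|\widehat{\mathbf s}_{t_k}-\mathbf s_{t_k}\|^2_{t_k}\lesssim\mathcal E+L_{\rm PINN}.
$$
Lemma 4 and (27) then bound $\mathrm{KL}(\pi\|\widehat\pi_T)$. ∎

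## B Limitations

Like (4), our bounds concern the population loss and the Ornstein–Uhlenbeck forward process. They do not show that training finds a network with small loss. They also retain the coverage constants $R_t$, which, like $\kappa$ and $S$, may grow with the dimension for a particular problem.

On a bounded domain, dropping the boundary condition has a cost. Our tail term includes the network's score outside $B_\rho$ and is multiplied by the amplification factor, which is not the case for $\delta_0$ in (4). For a network with a global Hessian bound and a linearly growing gradient, this cost vanishes as $\rho\to\infty$.

Finally, the exponent in $\Gamma_2$ is sharp, but our upper and lower bounds for the exponent in $\Gamma_1$ differ by a factor of four. We leave its optimal value open.
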